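# Exact thermodynamic cost of approaching Bayesian prediction

Claude

*Autonomous unpublished manuscript*

**Abstract:** An autonomous memory that predicts its environment from a sample-and-hold sensor receives no timestamps and must work out the age of its own evidence. We determine the power it needs to come within $\delta$ nats of an ideal Bayesian observer of the sensor history, in the limit $\delta\to0$. The environment is any irreducible finite Markov chain, observed by a fixed, noisy, finite-state sensor. Over all finite Markov memories with reversible channels, with no bound on size or rates, the least power is $(K+o(1))k_BT/\delta$. The coefficient $K$ is given explicitly by the sensitivity of the Bayesian forecast to clock errors. It vanishes only when past readings add nothing to the present one. A network that obeys detailed balance at each sensor value attains the law. Its leading cost is timekeeping, while all its Bayesian updates cost only $O(\ln(1/\delta))$. For $K>0$, we show that all asymptotically optimal memories distribute their dissipation in the same way. In a Lindblad model, a coherent clock lowers the total power to $O(\ln(1/\delta))$.

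## 1. Introduction.

Cells and engineered sensors are often compared with an ideal Bayesian observer, which extracts everything that the measurements reveal about the future. Dobrynin and Stroujkova [1] recently made this comparison for a chemical memory driven by a held sensor value. They showed that keeping a fixed fraction of the information in rare observations requires logarithmically large work per sensor change. Their model makes one constraint explicit: the memory has no access to a clock. This suggests a question that does not depend on observations being rare. What is the least power at which such a memory can keep nearly all of the information, and what is that power spent on?

Earlier results cover parts of this question. For a constant signal, accuracy has been related to dissipation in signaling networks [2–4], in general receptors read through their occupancy [5], and in absorbing cells [6]. For a changing signal, power is bounded below by rates of information flow [7,8], although Marzen and Crutchfield noted that such a bound was not known to be tight [9]. Linear networks can approach the optimal estimate [10,11], and their resource costs have been studied in detail [12]. In the model of Hartich, Barato and Seifert [10], dissipation grows inversely with the memory noise. Recent general inequalities bound the lag of a network behind its equilibrium output [13] and the error of a Markov classifier [14]. To our knowledge, the least cost of approaching the Bayesian forecast over all networks has not been determined.

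We determine it for every irreducible finite Markov environment, every fixed noisy finite-state sensor, and every positive prediction time. Let $\delta^*(P)$ be the infimum of the information deficit over all finite Markov memories with reversible channels and power at most $P$, with unrestricted rates. We prove that

$$\lim_{P\to\infty}P\,\delta^*(P)=k_BT\,K,\qquad K=\big\langle\sqrt A\,\big\rangle^2. \tag{1}$$

Here $A$, defined in Eq. (5), measures how much a clock error made now would disturb all later forecasts. It depends on the environment, the sensor and the prediction time, and contains no property of the memory.

The law has a direct physical reading. A Bayesian estimate jumps when the sensor changes and drifts while the sensor is held. A jump is triggered from outside, and its errors can be suppressed at logarithmic cost. The drift must be timed from inside, and the variance of a Markov clock falls only inversely with its dissipation [15,16]. Equation (1) states that no architecture avoids this clock and that nothing else costs as much.

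The lower bound combines the uncertainty relation for relaxation [17,18], derived directly as in [19], with the integration by parts behind the van Trees inequality [20]. The square root in $K$ arises as it does for thermodynamic length [21]. The new steps are to apply these tools to all past holding times together and to construct a finite network that attains the result.

## 2. Model and Results

The environment $Y$ is an irreducible Markov chain on a finite set, with generator $Q$. The sensor $Z$ takes finitely many values, at least two, and changes from $z$ to $z'$ at rate $r_{zz'}(Y)$. The pair $(Y,Z)$ is irreducible and stationary, and $\nu$ is the mean rate of sensor changes. We assume that the sensor is *noisy*: each rate $r_{zz'}(y)$ is either positive for all $y$ or zero for all $y$. The binary model of Ref. [1], with switching rate $\gamma$, sampling frequency $f$ and accuracy $\eta$, is the case

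$$Y,Z=\pm1,\qquad r_{z,-z}(y)=\frac f2(1-\eta yz),\qquad 0<\eta<1. \tag{2}$$

The memory $M$ has any finite number $n$ of states, with rates $w^z_{ij}$ set by the held value $z$. Every active channel has a reverse channel, and $(Y,Z,M)$ has a unique stationary distribution. As in Ref. [1], the memory power is

$$P=k_BT\sum_z\sum_{i\ne j}a_z(i)\,w^z_{ij}\ln\frac{w^z_{ij}}{w^z_{ji}},\qquad a_z(i)=\Pr(Z=z,M=i). \tag{3}$$

The sensor is fixed, so its sampling cost adds a constant that does not affect Eq. (1).

For a prediction time $\tau>0$, we compare the memory with an observer who knows the entire sensor history:

$$G_\tau=I(M_t;Y_{t+\tau}),\qquad U_\tau=I(Z_{(-\infty,t]};Y_{t+\tau}),\qquad \delta=U_\tau-G_\tau. \tag{4}$$

This observer holds the posterior $\pi_t$ of $Y_t$ and issues the forecast $g_t=\pi_te^{\tau Q}$.

Suppose that at time zero the posterior is $\pi$, the sensor reads $z$, and the observer's clock slips forward by a small amount $x$. The observer then overestimates the duration of the current hold, and every later forecast changes. The accumulated Fisher information of this change is

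$$A(\pi,z)=\left\langle\int_0^\infty\sum_y\frac{[\partial_xg_t(y)]^2_{x=0}}{g_t(y)}\,dt\right\rangle_{\pi,z}. \tag{5}$$

The average is over future sensor paths, starting from $Y_0\sim\pi$ and $Z_0=z$. The average in Eq. (1) is over the stationary distribution of $(\pi_t,Z_t)$.

We first bound the deficit at every power. For each $\varepsilon>0$ there is a constant $C_\varepsilon$, independent of the memory, such that

$$\delta\ge(1-\varepsilon)\frac{k_BT\,K}{P+C_\varepsilon}. \tag{6}$$

The bound is uniform in the number of states, the topology and the rates. It also holds when the forecast is read from $(Z,M)$ jointly (Section S4).

The matching memory stores the posterior at the last sensor change and runs a counter to measure the time since then. The counter is a weakly biased random walk whose precision depends on the current estimate. For any smooth positive weight $\alpha(\pi,z)$ and a large parameter $\Lambda$, this construction gives (Section S5)

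$$\frac{P}{k_BT}\le\Lambda\langle\alpha\rangle+O(\Lambda^{1/2}),\qquad \delta\le\frac1\Lambda\Big\langle\frac A\alpha\Big\rangle+O(\Lambda^{-3/2}). \tag{7}$$

Letting $\alpha$ approach $\sqrt A$ and using Eq. (6) proves Eq. (1). The transitions that perform Bayes' rule and erase the old counter use only $O(\ln\Lambda)$ of this power.

This allocation of effort is necessary. Let $\sigma$ be the entropy production rate of the memory conditioned on the sensor history. If $K>0$, every sequence of memories with $P\to\infty$ and $P\delta\to k_BTK$ satisfies

$$\frac{\langle\sigma\,\psi(\pi,Z)\rangle}{\langle\sigma\rangle}\longrightarrow\frac{\langle\sqrt A\;\psi(\pi,Z)\rangle}{\langle\sqrt A\,\rangle} \tag{8}$$

for all continuous $\psi$. Whatever its architecture, an optimal memory dissipates in proportion to $\sqrt A$.

The coefficient vanishes exactly when $U_\tau=I(Z_t;Y_{t+\tau})$. Thus the cost diverges as $1/\delta$ whenever the sensor's past is of any use. Information flow does not account for this cost. The nonpredictive information rate, which bounds power from below [7,9], is only $O(\ln(1/\delta))$ in our construction. These statements and Eq. (8) are proved in Section S6.

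In the binary model, $K$ vanishes at exactly one sampling frequency,

$$f_*=\frac{2\gamma}{\sqrt{1-\eta^2}}. \tag{9}$$

At this frequency, the evidence supplied by the absence of a change exactly offsets the aging of the last reading. At any other frequency, keeping a fraction $1-\varepsilon$ of $U_\tau$ costs $[c_*+o(1)]k_BT/\varepsilon$ per sensor change as $\varepsilon\to0$, where $c_*=K/(\nu U_\tau)$. For rare observations (Section S7),

$$\lim_{f\to0}c_*=\frac{\left[\int_0^{q\eta}\sqrt{-\ln(1-s^2)}\,\frac{ds}{s}\right]^2}{2\int_0^{q\eta}\Phi(s)\,\frac{ds}s}, \tag{10}$$

with $q=e^{-2\gamma\tau}$ and $\Phi(s)=\frac{1+s}2\ln(1+s)+\frac{1-s}2\ln(1-s)$. The right side tends to $2$ as $q\eta\to0$ and to about $2.38$ as $q\eta\to1$.

Since the leading cost is timekeeping, a different kind of clock can remove it. Coherent clocks can be exponentially more precise than Markov clocks at the same dissipation [22], and this advantage carries over to prediction. We allow a fixed Hamiltonian in addition to the reversible channels, describe the memory by a Lindblad equation, and keep Eq. (3) for the power. A memory whose counter precesses coherently then reaches a deficit of at most $\delta$ with

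$$P=O\big(k_BT\,\nu\ln(1/\delta)\big) \tag{11}$$

for every environment and sensor considered above (Section S8).

## 3. Conclusions.

For finite Markov environments and noisy held sensors, the cost of approaching Bayesian prediction with an autonomous Markov memory is asymptotically the cost of measuring the age of the evidence. The optimization over all networks reduces to one average along the trajectory of the ideal observer.

The logarithmic penalty of Ref. [1] and Eq. (1) describe different limits. The first is paid to separate fresh records from old ones when observations become rare. The second is paid to resolve how old a record is when the deficit becomes small. Equation (8) gives a signature of optimality that does not require knowing the network, and Eq. (11) shows that the $1/\delta$ cost belongs to incoherent dynamics.

**Supplementary Material**

Proofs of all results follow the references.

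**Data Availability**

The results are analytical, and no data were generated.

# Supplementary Material

We set $k_BT=1$ and fix a unit of time. Positive constants $C$ and $c$ may change from line to line. They may depend on $Q$, $r$, $\tau$ and the chosen test functions, but never on the memory or on $\Lambda$.

### S1. Model, posterior, and work accounting

**Posterior.** Distributions are row vectors. Define

$$B_{zz'}=\operatorname{diag}r_{zz'},\qquad L_z=Q-\sum_{z'\ne z}B_{zz'},\qquad R=e^{\tau Q}.$$

For a sensor path on $(s,t]$, let $F_{s,t}$ be the time-ordered product with a factor $e^{xL_z}$ for each hold of duration $x$ and a factor $B_{zz'}$ for each change. Bayes' rule [23] gives

$$\pi_t=\Psi_{s,t}(\pi_s),\qquad\Psi_{s,t}(\pi)=\frac{\pi F_{s,t}}{\pi F_{s,t}\mathbf 1},\qquad g_t=\pi_tR. \tag{S1.1}$$

We write $\phi^z_x(\pi)$ and $J_{zz'}(\pi)$ for the normalizations of $\pi e^{xL_z}$ and $\pi B_{zz'}$. If $B_{zz'}=0$, we take $J_{zz'}$ to be the identity. The flow $\phi^z$ has a polynomial velocity field on the probability simplex, and each $J_{zz'}$ is smooth. The matrix $R$ is invertible and strictly positive, so all forecasts are bounded below by a positive constant.

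**Memory distribution.** Uniqueness of the stationary state implies that the union of the graphs of the generators $W_z$ is connected. The memory propagator is therefore strictly positive over any stretch of sensor path that visits every value in each of $n$ successive blocks. A fixed such sequence, with holding times in $[1,2]$, recurs infinitely often, so the memory forgets its initial state. Consequently, the law $p_t$ of $M_t$ given the whole path of $(Y,Z)$ depends only on the sensor's past. It satisfies $\dot p_t=p_tW_{Z_t}$.

**Entropy production.** With $k_{ij}=p_t(i)w^{Z_t}_{ij}$, let

$$\sigma_t=\sum_{i<j}(k_{ij}-k_{ji})\ln\frac{k_{ij}}{k_{ji}}=\frac{d}{dt}H(p_t)+\sum_{i\ne j}k_{ij}\ln\frac{w^{Z_t}_{ij}}{w^{Z_t}_{ji}}.$$

The Shannon entropy $H(p_t)$ is continuous, bounded and stationary. Integrating over a unit interval and averaging gives

$$\langle\sigma_t\rangle=P. \tag{S1.2}$$

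### S2. Why timing errors are forgotten

**Forgetting.** We need a form of the standard filter stability estimate [24]. Let $N$ count the sensor changes in $(s,\min(s+1,t)]$. There is a function $\Omega_{s,t}$ of the sensor path on $[s,t]$ that bounds the diameter of the range of $\Psi_{s,t}$, as well as its first and second derivatives on the simplex. It satisfies

$$\Omega_{s,t}\le C^{N+1},\qquad\big\langle\Omega_{s,t}^{\,j}\,\big|\,Y_s,Z_s\big\rangle\le C_je^{-c(t-s)},\qquad j\ge1. \tag{S2.1}$$

To prove this, consider a path of duration $u\le1$ with $N$ changes. Since the sensor is noisy, its matrix $F$ lies entrywise between $C^{-N-1}e^{uQ}$ and $C^{N+1}e^{uQ}$. Put $\beta_s=F_{s,t}\mathbf 1$. Using $e^{uQ}\mathbf 1=\mathbf 1$ when $t-s<1$, and strict positivity of $e^Q$ otherwise, we obtain

$$b=\frac{\max_y\beta_s(y)}{\min_y\beta_s(y)}\le C^{N+1}.$$

The stochastic matrix $\Pi=\operatorname{diag}(\beta_s)^{-1}F_{s,t}$ is a product of stochastic factors $\operatorname{diag}(\beta_u)^{-1}F_{u,u+1}\operatorname{diag}(\beta_{u+1})$, followed by one for the leftover interval. On a unit interval with no change, every row of the factor dominates $c_0$ times the normalization of $\beta_{u+1}$, for a fixed $c_0>0$. If there are $n_0$ such intervals, the rows $\Pi_y$ differ by at most $d=2(1-c_0)^{n_0}$. For any fixed $y_0$,

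$$\Psi_{s,t}(\pi)=\Pi_{y_0}+\frac{\sum_y\pi(y)\beta_s(y)(\Pi_y-\Pi_{y_0})}{\sum_y\pi(y)\beta_s(y)}.$$

Differentiating shows that we may take $\Omega_{s,t}=Cb^2d$. The sensor rates are bounded, so $N$ is dominated by a Poisson variable. Also, each unit interval is free of changes with conditional probability at least $c$. Thus all moments of $b$ are bounded and those of $d$ decay exponentially. The Cauchy–Schwarz inequality gives Eq. (S2.1).

**Timing sensitivity.** Define

$$S_{s,t}(\pi)=\partial_x\Psi_{s,t}\big(\phi_x^{Z_s}(\pi)\big)\Big|_{x=0},\qquad\|v\|_t^2=\sum_y\frac{(vR)(y)^2}{g_t(y)}. \tag{S2.2}$$

Both $S_{s,t}$ and its Lipschitz constant in $\pi$ are at most $C\Omega_{s,t}$. Equation (5) reads

$$A(\pi,z)=\Big\langle\int_0^\infty\|S_{0,t}(\pi)\|_t^2\,dt\Big\rangle_{\pi,z}.$$

The law of the future sensor path is linear in $\pi$, so $A$ is finite and continuous by dominated convergence. We write $A_s=A(\pi_s,Z_s)$, and similarly for other functions of $(\pi,z)$.

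Let $X_s\ge0$ be a stationary process determined by the sensor's past. Shifting time by $-s$ and conditioning on that past gives

$$\Big\langle\int_{-\infty}^0X_s\,\|S_{s,0}(\pi_s)\|_0^2\,ds\Big\rangle=\langle X_0A_0\rangle. \tag{S2.3}$$

This identity converts the effect of all past clock errors on one forecast into the effect of one clock error on all future forecasts.

### S3. Dissipation bounds the response to holding times

Let $s_1>s_2>\cdots$ be the sensor changes before $s_0=0$. The $j$th most recent hold is $I_j=(s_j,s_{j-1})$, with value $z_j$ and duration $t_j$. Then

$$p_0=p_{s_k}e^{t_kW_{z_k}}\cdots e^{t_1W_{z_1}}.$$

Write $\partial_j=\partial/\partial t_j$, with the history preceding these $k$ holds fixed. Let $\theta$ be a bounded function on $(s_k,0)$, and put $u_j=\int_{I_j}\theta\,ds$. We claim that every function $\psi$ of the memory state obeys

$$\Big|\sum_{j=1}^ku_j\sum_i\partial_jp_0(i)\,\psi(i)\Big|^2\le\frac12\int_{s_k}^0\theta^2\sigma_s\,ds\;\sum_ip_0(i)\psi(i)^2. \tag{S3.1}$$

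For the given sensor path, let $\psi_s(i)$ be the mean of $\psi(M_0)$ given $M_s=i$. Since $W_z$ commutes with its exponential, for every $s\in I_j$ we have

$$\sum_i\partial_jp_0(i)\psi(i)=p_sW_{z_j}\psi_s=\sum_{i<l}(k_{il}-k_{li})[\psi_s(l)-\psi_s(i)].$$

Set $\Gamma_s=\sum_{i<l}(k_{il}+k_{li})[\psi_s(l)-\psi_s(i)]^2$. Cauchy–Schwarz and the inequality $2(a-b)^2/(a+b)\le(a-b)\ln(a/b)$ give

$$(p_sW_{z_j}\psi_s)^2\le\Gamma_s\sum_{i<l}\frac{(k_{il}-k_{li})^2}{k_{il}+k_{li}}\le\frac12\sigma_s\Gamma_s. \tag{S3.2}$$

The forward and backward equations imply $\Gamma_s=\frac d{ds}\sum_ip_s(i)\psi_s(i)^2$. Hence $\int\Gamma_s\,ds\le\sum_ip_0(i)\psi(i)^2$. The sum on the left of Eq. (S3.1) equals $\int\theta(s)\,p_sW_{Z_s}\psi_s\,ds$, and Cauchy–Schwarz in $s$ proves the claim.

### S4. Universal bound on the deficit

We show that for every smooth $\alpha(\pi,z)>0$ and every $\varepsilon>0$ there is a constant $C$ such that all memories satisfy

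$$\Big\langle\frac{A_0}{\alpha_0}\Big\rangle-\varepsilon\le\sqrt\delta\left[C+\Big\langle\sigma_0\frac{A_0}{\alpha_0^2}\Big\rangle^{1/2}\right]. \tag{S4.1}$$

In this section $\delta$ denotes the deficit for joint readout of $(Z,M)$. It is no larger than the deficit in Eq. (4), so the result covers both.

**The deficit as a mean square.** Let $\hat g(y|i,z)=\Pr(Y_\tau=y\mid M_0=i,Z_0=z)$. The memory and environment are independent given the sensor's past, so $\delta$ is the mean relative entropy of $g_0$ with respect to $\hat g$. Define

$$e(a,b)=(a-b)\left[2\int_0^1\frac{(1-v)\,dv}{b+v(a-b)}\right]^{1/2}.$$

Taylor's formula gives $e(a,b)^2/2=a\ln(a/b)-a+b$. On the compact range of possible forecasts, $e$ is smooth and $|a-b|\le|e|$. Also $\partial_ae=a^{-1/2}$ when $a=b$, so $|\partial_ae-a^{-1/2}|\le C|e|$. For $e_y(i)=e\big(g_0(y),\hat g(y|i,Z_0)\big)$ we obtain

$$\sum_y\langle e_y(M_0)^2\rangle=2\delta,\qquad\partial_je_y=\frac{\partial_jg_0(y)}{\sqrt{g_0(y)}}\,\big[1+O(|e_y|)\big]. \tag{S4.2}$$

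This representation allows the memory to make rare large errors.

**Distribution of holding times.** Condition on $z_1,\dots,z_k$ and on the sensor history up to $s_k$, with time measured from $s_k$. This fixes $\pi_{s_k}$ and $p_{s_k}$. The vector $\mathbf t=(t_1,\dots,t_k)$ then has density

$$\varrho(\mathbf t)\propto\pi_{s_k}e^{t_kL_{z_k}}B_{z_kz_{k-1}}\cdots B_{z_2z_1}e^{t_1L_{z_1}}\mathbf 1. \tag{S4.3}$$

Indeed, $s_k$ is the unique change followed by exactly $k-1$ further changes before time zero. By stationarity (Campbell's formula), a mean sum over changes equals $\nu$ times an integral over the time of the change, with a law for the recentered history that does not depend on that time. Multiplying by the likelihood of the subsequent path and changing variables to $\mathbf t$ gives Eq. (S4.3). On compact subsets of $(0,\infty)^k$, the gradient of $\ln\varrho$ is bounded uniformly in the conditioning.

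**Integration by parts.** Take a smooth cutoff $0\le\chi(\mathbf t)\le1$ with compact support in $(0,\infty)^k$. For $s\in I_j$ we have $\partial_jg_0=S_{s,0}(\pi_s)R$. Set

$$\theta^y(s)=\frac{\chi\,(S_{s,0}(\pi_s)R)(y)}{\alpha_s\sqrt{g_0(y)}},\qquad u^y_j=\int_{I_j}\theta^y\,ds.$$

The functions $u_j^y$ are smooth and compactly supported in $\mathbf t$. They and their first derivatives are bounded uniformly in the conditioning, and they do not involve the memory. The integral of $\sum_j\partial_j[\varrho\,u_j^y\sum_ip_0(i)e_y(i)]$ vanishes. Summing over $y$ and averaging gives

$$\Big\langle\sum_{y,j}u^y_j\,\partial_je_y\Big\rangle=-\Big\langle\sum_{y,j}e_y\frac{\partial_j(\varrho u^y_j)}{\varrho}\Big\rangle-\Big\langle\sum_{y,j,i}u_j^y\,\partial_jp_0(i)\,e_y(i)\Big\rangle. \tag{S4.4}$$

By Eq. (S4.2), the left side is at least

$$\Big\langle\chi\int_{s_k}^0\frac{\|S_{s,0}(\pi_s)\|_0^2}{\alpha_s}\,ds\Big\rangle-C\sqrt\delta. \tag{S4.5}$$

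The first term on the right of Eq. (S4.4) is at most $C\sqrt\delta$. For the second, we apply Eq. (S3.1) with $\psi=e_y$, then Cauchy–Schwarz, $\chi\le1$, and Eq. (S2.3). The term is at most

$$\sqrt{2\delta}\,\Big\langle\frac12\int_{-\infty}^0\frac{\sigma_s}{\alpha_s^2}\|S_{s,0}(\pi_s)\|_0^2\,ds\Big\rangle^{1/2}=\sqrt\delta\,\Big\langle\sigma_0\frac{A_0}{\alpha_0^2}\Big\rangle^{1/2}.$$

By monotone convergence and Eq. (S2.3), we can choose $k$ and $\chi$ so that the average in Eq. (S4.5) is at least $\langle A_0/\alpha_0\rangle-\varepsilon$. This choice does not depend on the memory, and Eq. (S4.1) follows.

**Choice of weight.** Since $A$ is continuous, there is a smooth positive $\alpha$ with

$$\sqrt A\le\alpha\le\sqrt A+\varepsilon. \tag{S4.6}$$

Then $A/\alpha^2\le1$ and $A/\alpha\ge\sqrt A-\varepsilon$. Equations (S1.2) and (S4.1) give $\sqrt K-2\varepsilon\le\sqrt\delta\,(C+\sqrt P)$. Using $(C+\sqrt P)^2\le(1+\varepsilon)(P+C^2/\varepsilon)$ and renaming $\varepsilon$ proves Eq. (6).

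### S5. A counter of variable precision attains the bound

#### S5.1. The network

Fix a smooth $\alpha>0$ and a large integer $\Lambda$, and put $h=\Lambda^{-2}$. Take a grid of mesh $h$ on the simplex, and let $[\pi]$ denote a nearest grid point.

A memory state is $i=(\zeta,\xi,x)$. Here $\zeta$ is a recorded sensor value, $\xi$ is a grid point, and $x\in\{0,h,\dots,\Lambda\}$ is the counter. The number $n$ of states is polynomial in $\Lambda$. The state's estimate and diffusion coefficient are

$$\hat\pi=\phi^\zeta_x(\xi),\qquad D(x)=\frac{x}{1+\Lambda\alpha(x)x}\le\frac1{\Lambda\alpha(x)}, \tag{S5.1}$$

where $\alpha(x)$ abbreviates $\alpha(\phi_x^\zeta(\xi),\zeta)$. We call the state *matched* when $\zeta=Z$.

**Table S1.** Channels of the construction.

| Held sensor | Forward transition | Forward rate | Reverse rate |
|---|---|---|---|
| $z=\zeta$ | count: $x\to x+h$, for $x<\Lambda$ | $[D(x)+h]/h^2$ | $D(x+h)/h^2$ |
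| $z\ne\zeta$ | update: $(\zeta,\xi,x)\to(z,[J_{\zeta z}\hat\pi],0)$ | $\Lambda^5$ | $\Lambda^{-3}/n$ |

Below its upper end, the counter has drift $1$ and variance rate $2D+h$. This remains true at $x=0$ because $D(0)=0$.

At fixed $z$, the graph consists of paths with attached leaves, so detailed balance holds. If the union of the graphs is disconnected, we keep one component. The stationary distribution is then unique.

#### S5.2. Work

**Updates.** The total rate of reverse updates from any state is at most $\Lambda^{-3}$. A mismatch is created only by a sensor change or a reverse update. The net stationary flux through update channels is therefore at most $\nu$, and the forward flux is at most $\nu+\Lambda^{-3}$. Thus

$$P_{\rm update}\le\nu\ln(\Lambda^8n)=O(\ln\Lambda),\qquad\Pr(\zeta\ne Z)=O(\Lambda^{-5}). \tag{S5.2}$$

**Counter.** The work needed to move the counter from $0$ to $x$ telescopes to

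$$E=\sum_{0<x'\le x}\ln\Big(1+\frac h{D(x')}\Big)-\ln\Big(1+\frac{D(x)}h\Big).$$

Let $\mathcal A=h\sum_{0<x'\le x}\alpha(x')$ and $V=\Lambda\mathcal A-E$. Since $h/D(x')=h/x'+\Lambda h\alpha(x')$, we have $-C\ln\Lambda\le V\le C\Lambda^2$. Also $V=0$ at $x=0$.

In stationarity, counter steps increase $V$ at the same mean rate at which updates remove it. By the flux bounds above, this rate is at least

$$-C(\nu+\Lambda^{-3})\ln\Lambda-C\Lambda^2\Lambda^{-3}\ge-C\ln\Lambda.$$

In a matched state, counter steps increase $\mathcal A$ at a mean rate of at most

$$\alpha(x+h)+D(x)\frac{\alpha(x+h)-\alpha(x)}h\le\alpha(x)+\frac C\Lambda.$$

Using $E=\Lambda\mathcal A-V$ and adding Eq. (S5.2), we obtain

$$P\le\Lambda\langle\alpha(\hat\pi_0,Z_0)\rangle+C\ln\Lambda. \tag{S5.3}$$

#### S5.3. Deficit

**Removing rare faults.** Let $\ell=\Lambda^{1/2}$, and let $s_*$ be the first sensor change after $-\ell$. From $s_*$ onward, we compare the network with an idealized copy that starts by updating the network's state. The copy has instantaneous updates, no reverse updates, and no upper end to its counter. The two make the same counter steps whenever they are in the same matched state.

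We exclude the following events in $[-\ell,0]$:

1. The time $s_*$ exceeds $-\ell/2$. This has probability at most $e^{-c\ell}$.
2. The network is mismatched at $-\ell$ or makes a reverse update. This has probability $O(\ell\Lambda^{-3})$.
3. While an update is pending, the sensor changes or the idealized counter leaves $x=0$. These occur at rate $O(\Lambda^2)$ and compete with the rate $\Lambda^5$, so the total probability is $O(\ell\Lambda^{-3})$.
4. The idealized counter reaches $\Lambda$. In each hold, its deviation from elapsed time is a martingale with variance rate $O(1/\Lambda)$. Doob's inequality, summed over holds, gives probability $O(\ell\Lambda^{-3})$.

Outside these events, the two agree whenever the network is matched. By Eq. (S5.2), they differ at any fixed time after $s_*$ in the window with probability $O(\Lambda^{-5/2})$.

**Error as a martingale.** Condition on the entire sensor path, with $s_*\le-\ell/2$. Let $\tilde\pi_s$ be the estimate of the idealized copy. Let $\mathcal N_s$ be the sum of its counter steps since $s_*$, minus the elapsed time. This is a martingale with jumps $\pm h$ and variance rate $2D+h$.

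Follow $\Psi_{s,0}(\tilde\pi_s)$ from $s=s_*$ to $s=0$. It starts within $\Omega_{-\ell/2,0}$ of $\pi_0$ and ends at $\tilde\pi_0$. It changes in three ways:

- Between jumps, its time derivative is $-S_{s,0}(\tilde\pi_s)$.
- At a counter step, it changes by $\pm hS_{s,0}(\tilde\pi_{s-})+O(h^2\Omega_{s,0})$.
- At a sensor change, only rounding contributes, by $O(h\Omega_{s,0})$.

The error of the actual network can therefore be written as

$$\hat\pi_0-\pi_0=\mathcal M+\mathcal R,\qquad\mathcal M=\int_{s_*}^0S_{s,0}(\tilde\pi_{s-})\,d\mathcal N_s, \tag{S5.4}$$

with $\mathcal M=0$ on event 1. The remainder $\mathcal R$ collects the Taylor errors, rounding errors, initial error and faults.

Counter steps occur at rate at most $C/(\Lambda h^2)$. For $j=1,2$, separating a sum over steps into its compensator and a martingale gives

$$\Big\langle\Big(h^2\sum_{\rm steps}\Omega_{s,0}^j\Big)^2\Big\rangle\le\frac C{\Lambda^2}\Big\langle\Big(\int_{-\infty}^0\Omega_{s,0}^j\,ds\Big)^2\Big\rangle+\frac{Ch^2}\Lambda\int_{-\infty}^0\langle\Omega_{s,0}^{2j}\rangle\,ds=O(\Lambda^{-2}).$$

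The case $j=1$ controls the Taylor errors. By the first bound in Eq. (S2.1), the rounding errors in each unit interval have root mean square $O(h)$, so their total is $O(h\ell)$. The initial error is exponentially small in mean square, and faults contribute $O(\Lambda^{-5/2})$ to the mean square.

The case $j=2$ controls the quadratic variation $[\mathcal M]$. The Burkholder–Davis–Gundy inequality, $\langle|\mathcal M|^4\rangle\le C\langle[\mathcal M]^2\rangle$, then gives the second of the estimates

$$\langle|\mathcal R|^2\rangle=O(\Lambda^{-2}),\qquad\langle|\mathcal M|^4\rangle=O(\Lambda^{-2}). \tag{S5.5}$$

In particular, $\langle|\hat\pi_0-\pi_0|^2\rangle=O(1/\Lambda)$. Inserting this in Eq. (S5.3) proves the power bound in Eq. (7). By stationarity the same error estimate holds at every time, and by the coupling it also holds for $\tilde\pi_s$ on $\{s\ge s_*\}$.

**Leading coefficient.** The norm $\|\cdot\|_0$ is fixed by the sensor path. The martingale isometry and Eq. (S5.1) give

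$$\langle\|\mathcal M\|_0^2\rangle\le\frac2\Lambda\Big\langle\int_{s_*}^0\frac{\|S_{s,0}(\tilde\pi_s)\|_0^2}{\alpha(\tilde\pi_s,Z_s)}\,ds\Big\rangle+O(h).$$

The integrand has Lipschitz constant at most $C\Omega_{s,0}^2$ in $\tilde\pi_s$. By Cauchy–Schwarz and Eq. (S2.1), replacing $\tilde\pi_s$ with $\pi_s$ changes the mean integral by $O(\Lambda^{-1/2})$. Equation (S2.3) then yields

$$\langle\|\mathcal M\|_0^2\rangle\le\frac2\Lambda\Big\langle\frac A\alpha\Big\rangle+O(\Lambda^{-3/2}). \tag{S5.6}$$

The forecast $\hat\pi_0R$ depends on the memory alone, and its logarithmic loss is at least that of the best decoder. Hence $\delta$ is at most the mean relative entropy of $g_0$ with respect to $\hat\pi_0R$. Taylor expansion gives

$$\delta\le\tfrac12\langle\|\mathcal M+\mathcal R\|_0^2\rangle+C\langle|\mathcal M+\mathcal R|^3\rangle.$$

Because $\mathcal M+\mathcal R$ is bounded, $|\mathcal M+\mathcal R|^3\le C(|\mathcal M|^3+|\mathcal R|^2)$. Equations (S5.5) and (S5.6) prove the deficit bound in Eq. (7).

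Finally, choose $\alpha$ as in Eq. (S4.6). For a large budget $P$, take $\Lambda=\lfloor P/(\langle\alpha\rangle+\varepsilon)\rfloor$. Equation (7) gives $\limsup P\delta^*(P)\le(\sqrt K+2\varepsilon)\sqrt K$. Letting $\varepsilon\to0$ and using Eq. (6) completes the proof of Eq. (1).

### S6. Consequences of the exact law

**When the coefficient vanishes.** If the velocity of $\phi^z$ vanishes at $\pi$, then $A(\pi,z)=0$. Otherwise $S_{0,t}(\pi)R\ne0$ for small $t$ on paths with no change, and $A(\pi,z)>0$. The velocity vanishes only at a nonnegative left eigenvector of $L_z$, which by irreducibility is its Perron vector $\pi^z$.

Thus $K=0$ implies $\pi_t=\pi^{Z_t}$ and $U_\tau=I(Z_t;Y_{t+\tau})$. Conversely, this equality makes $g_t$, and hence $\pi_t$, a function of $Z_t$. The posterior is then constant during holds, so $K=0$. An equivalent condition is

$$J_{zz'}(\pi^z)=\pi^{z'}\quad\text{for every allowed change }z\to z'. \tag{S6.1}$$

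Necessity follows from $\pi_t=\pi^{Z_t}$, and sufficiency follows from Eq. (S2.1).

**Dissipation profile.** Along a sequence as in Eq. (8), the maps $\psi\mapsto\langle\sigma_0\psi_0\rangle/P$ are probability measures on a compact space. Let $\mu$ be a limit point. Passing to the limit in Eq. (S4.1) and then letting $\varepsilon\to0$ gives

$$\langle A/\alpha\rangle^2\le K\int\frac A{\alpha^2}\,d\mu.$$

By uniform approximation, this holds for every continuous $\alpha>0$. Take $\alpha=(\sqrt A+\varepsilon)/(1+v\psi)$ with $|v|$ small, and let $\varepsilon\to0$:

$$\big\langle(1+v\psi)\sqrt A\,\big\rangle^2\le K\int(1+v\psi)^2\,d\mu.$$

Equality holds at $v=0$, so the derivatives there agree. Hence $\int\psi\,d\mu=\langle\psi\sqrt A\rangle/\sqrt K$ for every limit point, which proves Eq. (8).

**Nonpredictive information.** Let $j_{zz'}(i)$ be the stationary flux of sensor changes $z\to z'$ with $M=i$. The rate used in Refs. [7,9] is

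$$\dot I_{\rm np}=\lim_{\Delta\downarrow0}\frac{I(M_t;Z_t)-I(M_t;Z_{t+\Delta})}\Delta=\sum_{z\ne z',\,i}j_{zz'}(i)\ln\frac{a_z(i)}{a_{z'}(i)}.$$

Exit rates in our construction are $O(\Lambda^5)$. For every allowed change, stationarity of the state $(z',i)$ therefore gives $C\Lambda^5a_{z'}(i)\ge j_{zz'}(i)\ge c\,a_z(i)$. Since $\delta=O(1/\Lambda)$, we obtain $\dot I_{\rm np}\le\nu\ln(C\Lambda^5)=O(\ln(1/\delta))$.

### S7. The binary environment

Put $\lambda=2\gamma$ and $m_t=Z_t\langle Y_t\mid Z_{(-\infty,t]}\rangle$. During holds and at changes, respectively, the filter obeys [1]

$$\dot m=-\lambda m+\frac{f\eta}2(1-m^2),\qquad m\mapsto\frac{\eta-m}{1-\eta m}. \tag{S7.1}$$

**Exceptional frequency.** By Eq. (S6.1), $K=0$ exactly when the zero of $\dot m$ is fixed by the jump. The fixed point of the jump satisfies $\eta=2m/(1+m^2)$. Substitution into $\dot m=0$ gives $\lambda=f(1-m^2)/(1+m^2)=f\sqrt{1-\eta^2}$, which is Eq. (9).

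**Rare observations.** For small $f$, the flow and the jump both preserve $[0,\eta]$, so the stationary filter lies in this interval. Equation (5) becomes

$$A=\dot m^2\mu_f(m),\qquad\mu_f(m)=\Big\langle\int_0^\infty\frac{q^2(\partial m_t/\partial m)^2}{1-q^2m_t^2}\,dt\Big\rangle_m.$$

In the coordinate $\operatorname{artanh}m$, jumps are isometries and the flow contracts at rate at least $\lambda$. Thus $|\partial m_t/\partial m|\le e^{-\lambda t}/(1-\eta^2)$. As $f\to0$, the probability of a change in any fixed interval vanishes. By dominated convergence, uniformly on $[0,\eta]$,

$$\mu_f(m)\to\mu_0(m)=\int_0^\infty\frac{q^2e^{-2\lambda t}\,dt}{1-q^2m^2e^{-2\lambda t}}=\frac{-\ln(1-q^2m^2)}{2\lambda m^2}.$$

The ratio $\sqrt K/\nu$ is the mean of $\int\sqrt{\mu_f}\,|dm|$ over one hold, during which $m$ is monotone. Hold durations diverge in probability as $f\to0$. Holds therefore end near $m=0$ and, by the jump rule, begin near $m=\eta$. Bounded convergence gives

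$$\frac{\sqrt K}\nu\to\frac1{\sqrt{2\lambda}}\int_0^{q\eta}\sqrt{-\ln(1-s^2)}\,\frac{ds}s. \tag{S7.2}$$

Similarly, $U_\tau/\nu$ is the mean of $\int\Phi(qm_t)\,dt$ over one hold. At age $t$ we have $m_t\le\eta e^{-\lambda t}+f\eta/(2\lambda)$, and $\Phi(s)\le s^2$. Ages above $t_0$ therefore contribute at most $C(e^{-2\lambda t_0}+f^2/\nu)$, where $\nu\ge f(1-\eta)/2$. Hence

$$\frac{U_\tau}\nu\to\frac1\lambda\int_0^{q\eta}\Phi(s)\,\frac{ds}s. \tag{S7.3}$$

Equations (S7.2) and (S7.3) prove Eq. (10). For small $q\eta$, the two integrals are asymptotic to $q\eta$ and $(q\eta)^2/4$. At $q\eta=1$, they equal $\sqrt\pi\,\zeta(3/2)/4$ and $\ln2-\pi^2/24$.

### S8. A coherent counter has logarithmic cost

**Model.** The memory is now a density matrix $\rho$. With $\hbar=1$, it evolves as

$$\dot\rho=-\mathrm i[\mathcal H,\rho]+\sum_{i\ne j}w_{ij}^{Z_t}\Big(\rho_{ii}|j\rangle\langle j|-\tfrac12\{|i\rangle\langle i|,\rho\}\Big). \tag{S8.1}$$

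The Hamiltonian does not depend on the sensor, so there is no switching work. Power is given by Eq. (3), with $a_z(i)$ the stationary populations. The readout $M_t$ is the outcome of one measurement in the basis $|i\rangle$ at the time of prediction. The estimates below hold in every stationary state.

**Construction.** We replace the counter by a rotating pointer, in the spirit of Ref. [25]. The states are $(\zeta,\xi,k)$ with $0\le k\le N_c=\Lambda^6$. Put $\omega=1/\ell=\Lambda^{-1/2}$. The Hamiltonian acts on $k$ alone, with nonzero entries

$$\langle k+1|\mathcal H|k\rangle=\langle k|\mathcal H|k+1\rangle=\omega\sqrt{(k+1)(N_c-k)}.$$

This describes the collective precession of $N_c$ spins. We keep only the update channels of Table S1, with $x(k)=\omega^{-1}\arcsin\sqrt{k/N_c}$. Since $\mathcal H$ preserves $\zeta$, the flux argument for Eq. (S5.2) still applies, and $P=O(\nu\ln\Lambda)$.

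At time $t\le\ell$ after a reset, $k$ is binomial with parameters $N_c$ and $\sin^2\omega t$. The inequality $|\arcsin\sqrt a-\arcsin\sqrt b|\le\frac\pi2|a-b|^{1/2}$ gives

$$\langle|x(k)-t|\rangle\le C\ell N_c^{-1/4}=C/\Lambda. \tag{S8.2}$$

**Deficit.** Deleting the reverse channels on $[-\ell,0]$ changes the final state by $O(\ell\Lambda^{-3})$ in trace norm. All mismatched states then have the same exit rate. Each update therefore occurs after an exponential delay that is independent of the pointer. It measures $k$ and resets it to zero.

Except with probability $O(\ell\Lambda^{-3})$, the following all hold:

- The first change satisfies $s_*\le-\ell/2$.
- The sensor changes and the ends of the window are more than $\Lambda^{-3}$ apart.
- Every update delay is shorter than $\Lambda^{-3}$.

After $s_*$, the memory then runs the exact filter, apart from rounding and from errors of mean size $O(1/\Lambda)$ in the hold durations. We correct these one hold at a time. By Eq. (S2.1), each correction changes the final estimate by at most $C^{N+1}$ times the error, where $N$ counts the changes in the following unit interval. The mean total is $O(\ell/\Lambda)$, and the initial error is at most $\Omega_{-\ell/2,0}$. Therefore

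$$\delta\le\Big\langle\ln\frac{g_0(Y_\tau)}{(\hat\pi_0R)(Y_\tau)}\Big\rangle\le C\langle|\hat\pi_0-\pi_0|\rangle=O(\Lambda^{-1/2}).$$

Together with $P=O(\nu\ln\Lambda)$, this proves Eq. (11).

### S9. Domain of validity

**Rates and size.** The construction in Section S5 uses a number of states and a maximum rate that grow polynomially with $P$. For $K>0$, unbounded rates are necessary. If exit rates are capped at $\kappa$, the sum in the middle of Eq. (S3.2) is at most $\kappa$, so $\sigma_0$ may be replaced by $2\kappa$ in Eq. (S4.1). Taking $\alpha=1$ gives $\delta\ge c/(1+\kappa)$ at every power.

**Order of limits.** The environment, sensor and prediction time are fixed while $\delta\to0$. Equation (10) takes $f\to0$ afterward. We do not claim that $C_\varepsilon$ is uniform in $f$, and we do not determine $\delta^*(P)$ at finite power.

**Physical scope.** The proofs do not cover perfectly accurate sensors, feedback from the memory to the sensor, or an external clock. Equation (11) is an upper bound within the model (S8.1). That model assumes no additional decoherence, and its physical use requires the splittings of $\mathcal H$ to be small compared with $k_BT$. We do not claim that Eq. (11) is optimal.
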